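# A short proof of an exponential inequality for the kernel bivariate distribution function estimator under NSD assumption, and why its hypotheses cannot be met

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kheyri et al. (2020) stated a uniform exponential inequality for the kernel estimator of the distribution function of $(X_1,X_{k+1})$ under negative superadditive dependence (NSD). We prove it, exactly as stated, in a few lines. The proof shows that their boundedness assumption, with a bandwidth tending to zero, forces the observations to be constant. Since they also assume a density, their theorem is true but vacuous. A stationary NSD example shows that the inequality is false if the constant in that assumption may depend on the sample size, or if the bandwidth is held fixed. For identically distributed observations with a continuous distribution function, we also prove two bounds that need no such assumption. One is two-sided and requires negative association. The other holds under NSD, but is one-sided and centered at the mean for independent data.

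**KEYWORDS** Exponential inequality; kernel estimation; negative association; negative superadditive dependence

**MSC** Primary 62G05; Secondary 60E15, 62G20

## 1. Introduction

Estimating the joint law of two terms of a dependent sequence is a well-studied nonparametric problem. For associated sequences, Azevedo and Oliveira (2000) considered a kernel estimator, and Henriques and Oliveira (2003) the empirical one. Jabbari and Azarnoosh (2006) and Jabbari (2009) worked under negative association. Kheyri et al. (2020) turned to the wider class of NSD sequences, due to Hu (2000).

Call $\phi:R^n\to R$ superadditive when $\phi(\mathbf x\vee\mathbf y)+\phi(\mathbf x\wedge\mathbf y)\ge\phi(\mathbf x)+\phi(\mathbf y)$ for all $\mathbf x,\mathbf y$, the maximum and minimum being taken coordinatewise. The vector $(X_1,\dots,X_n)$ is NSD when

$$E\phi(X_1,\dots,X_n)\le E\phi(X_1^*,\dots,X_n^*)\tag{1.1}$$

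for every superadditive $\phi$ for which both sides exist. Here the $X_i^*$ are independent and have the same marginal laws as the $X_i$. Indicators of lower orthants are examples of superadditive functions.

The vector is negatively associated (NA) when any two bounded nondecreasing functions of disjoint groups of its coordinates have nonpositive covariance (Joag-Dev and Proschan 1983). A sequence has either property when all its finite subfamilies do. NA implies NSD (Christofides and Vaggelatou 2004).

Throughout, $k\ge1$ is fixed, $m=n-k\ge1$, and the $X_i$ have a common distribution function $F$. Given a bivariate distribution function $U$ and nonrandom bandwidths $h_n>0$, put

$$W_{i,n}(x,y)=U\left(\frac{x-X_i}{h_n},\frac{y-X_{i+k}}{h_n}\right),\qquad I_i(x,y)=I(X_i\le x,\ X_{i+k}\le y).$$

The kernel and histogram estimators of $F_k(x,y)=P(X_1\le x,X_{k+1}\le y)$ are

$$\hat F_k(x,y)=\frac1m\sum_{i=1}^mW_{i,n}(x,y),\qquad \tilde F_k(x,y)=\frac1m\sum_{i=1}^mI_i(x,y).\tag{1.2}$$

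The main theorem of Kheyri et al. (2020), their Proposition 2.1, is an exponential bound for $\sup|\hat F_k-E\hat F_k|$. Their argument, the only one we know of, uses a splitting into positive and negative parts, eight forms of mixed derivatives, Hoeffding's lemma and an optimization. Ours uses only the bounded convergence theorem. It is short because the hypotheses are too strong to be satisfied, a point we have not seen noted before. We do not treat their separate results on the mean square error.

Section 2 contains the proof. Section 3 shows that the two natural ways of making the hypotheses consistent make the inequality false. Section 4 gives bounds whose hypotheses can be met.

## 2. An exponential convergence rate

We keep the labels that Kheyri et al. (2020) give to the assumptions of their theorem.

**A1(i)** The $X_i$ are NSD and identically distributed, with a bounded density.

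**A2(i)** $0<h_n\to0$.

**A3** $U$ is twice differentiable and has a density whose two marginals have mean zero and finite variance.

**A4** The $X_i$ are NSD and identically distributed, and for some constant $C>0$ and all $i,n,x,y$,

$$|W_{i,n}(x,y)-EW_{i,n}(x,y)|\le Ch_n^2\quad a.s.\tag{2.1}$$

**Remark 1.** The constant $C$ does not depend on $n$. Kheyri et al. (2020) describe the left side of (2.1) as $O(h_n^2)$, and their convergence rate relies on this. The exceptional null set may depend on $i,n,x,y$.

**Proposition 2.1.** *Under A1(i), A2(i), A3 and A4, for all $n>k$ and $\varepsilon>0$,*

$$P\left(\sup_{x,y\in R}\left|\hat F_k(x,y)-E\hat F_k(x,y)\right|>\varepsilon\right)\le2\exp\left(-\frac{(n-k)\varepsilon^2}{2C^2h_n^4}\right).\tag{2.2}$$

*More generally, for any identically distributed sequence and any bivariate distribution function $U$, conditions A2(i) and (2.1) imply that $X_1$ is almost surely constant and that the left side of (2.2) is zero.*

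**Proof.** It suffices to prove the second assertion. Let $x$ and $y$ be continuity points of $F$, so that $X_1\ne x$ and $X_{k+1}\ne y$ almost surely. The function $U$ tends to $1$ when both arguments tend to $+\infty$, and to $0$ when either tends to $-\infty$. Since $h_n\to0$, we get $W_{1,n}(x,y)\to I_1(x,y)$ almost surely, and $EW_{1,n}(x,y)\to F_k(x,y)$ by bounded convergence. Letting $n\to\infty$ in (2.1) with $i=1$ gives

$$I_1(x,y)=F_k(x,y)\quad a.s.$$

Hence $F_k(x,y)\in\{0,1\}$. Letting $y\to\infty$ through continuity points gives $F(x)\in\{0,1\}$. This holds for a dense set of $x$, so $F$ is the distribution function of a constant $c$. Almost surely, then, every $X_i$ equals $c$, and $\hat F_k(x,y)=E\hat F_k(x,y)$ for all $x,y$ simultaneously. □

A constant has no density, so the proof also yields the following.

**Corollary 2.1.** *Assumptions A1(i), A2(i) and A4 cannot hold together, whatever the kernel $U$.*

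In particular, the rate $O(\sqrt{h_n^4\log m/m})$ that Kheyri et al. (2020) deduce from (2.2) is not established for any nondegenerate sequence.

**Remark 2.** In support of A4, Remark 1 of that paper bounds the left side of (2.1) by

$$h_n^2\iint u(x+h_nr,y+h_ns)\,dr\,ds+h_n^2\iint U(r,s)\,dr\,ds,$$

where $u$ is the density of $U$. The first term equals $1$ and the second is infinite, so this is not $O(h_n^2)$.

There is also a gap before their display (2.6). Hoeffding's lemma is applied there to nonnegative, uncentered variables. Their means should enter the exponent with a plus sign, but are entered with a minus sign and then discarded.

## 3. The role of the boundedness assumption

One might hope to give (2.2) content by letting $C$ depend on $n$, or by dropping A2(i). We show that both attempts fail. The example mixes two processes with the same marginals. This is a familiar way to destroy ergodicity; compare the example credited to Steif in Alishahi, Barzegar, and Zamani (2022). We use one published fact.

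**Lemma 3.1** (Hu 2000; see also Koike, Lin, and Wang 2024, Proposition 1). *A normal random vector whose distinct coordinates have nonpositive covariances is NSD.*

Let $Z_1,Z_2,\dots$ be independent standard normal variables. Let $B$ be independent of them, with $P(B=0)=P(B=1)=1/2$. For a continuous, strictly increasing function $g$, define

$$X_i=g(G_i),\qquad G_i=\begin{cases}Z_i,&B=0,\\ (Z_i-Z_{i+k})/\sqrt2,&B=1.\end{cases}\tag{3.1}$$

**Proposition 3.1.** *The sequence (3.1) is strictly stationary and NSD. For any bivariate distribution function $U$ and any bandwidths with $h_n\to h\in[0,\infty)$, there is an $\varepsilon>0$ such that*

$$P\left(\sup_{x,y\in R}\left|\hat F_k(x,y)-E\hat F_k(x,y)\right|>\varepsilon\right)\to1.$$

**Proof.** Given either value of $B$, the sequence $\{G_i\}$ is stationary and normal, with standard marginals and nonpositive covariances between distinct terms. By Lemma 3.1 it satisfies (1.1) conditionally. The right side of (1.1) is the same for both values of $B$, so averaging shows that $\{G_i\}$ is NSD. Applying $g$ to each coordinate commutes with $\vee$ and $\wedge$. Thus $\{X_i\}$ is NSD, and it is strictly stationary as a mixture of strictly stationary sequences.

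Let $H_b$ be the distribution function of $(X_1,X_{k+1})$ given $B=b$, and put $\Delta=H_0-H_1$. This function is continuous. It is nonnegative by (1.1), applied given $B=1$ to lower orthants. By symmetry,

$$\Delta(g(0),g(0))=\frac14-P(Z_1\le Z_{k+1}\le Z_{2k+1})=\frac14-\frac16=\frac1{12}.$$

Take $(r_0,s_0)$ in the support of $U$, and set $x=g(0)+hr_0$ and $y=g(0)+hs_0$. Since

$$W_{i,n}(x,y)=\int I_i(x-h_nr,\,y-h_ns)\,dU(r,s),\tag{3.2}$$

the conditional means $\mu_{b,n}=E[\hat F_k(x,y)\mid B=b]$ satisfy

$$\mu_{0,n}-\mu_{1,n}=\int\Delta(x-h_nr,y-h_ns)\,dU(r,s)\ \to\ d:=\int\Delta(x-hr,y-hs)\,dU(r,s).$$

The last integrand is continuous, nonnegative, and positive at $(r_0,s_0)$. Hence $d>0$.

Given $B$, the variables $W_{i,n}(x,y)$ lie in $[0,1]$, and two of them are independent when their indices differ by more than $2k$. The conditional variance of $\hat F_k(x,y)$ is therefore at most $(4k+1)/(4m)$, so $\hat F_k(x,y)-\mu_{B,n}\to0$ in probability. As $E\hat F_k(x,y)=(\mu_{0,n}+\mu_{1,n})/2$, it follows that

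$$\hat F_k(x,y)-E\hat F_k(x,y)\to(-1)^B\,d/2\quad\text{in probability}.\tag{3.3}$$

Any $\varepsilon\in(0,d/2)$ has the required property. □

**Corollary 3.1.** *Let $U$ satisfy A3. In each of the following cases, there is a strictly stationary sequence satisfying A1(i) and (2.1) for which (2.2) fails, for some $\varepsilon>0$ and all large $n$.*

*(i) The bandwidths satisfy A2(i), and $C$ is replaced by $h_n^{-2}$.*

*(ii) The constants $C>0$ and $h>0$ are arbitrary, and $h_n=h$ for all $n$.*

**Proof.** In case (i), take $g(z)=z$. Then (2.1) holds because $0\le W_{i,n}\le1$.

In case (ii), take $g=\delta\Phi$, where $\Phi$ is the standard normal distribution function. Each $X_i$ is then uniform on $(0,\delta)$. Having a density, $U$ is uniformly continuous. So for small $\delta$, and for all $x,y$, any two possible values of $W_{i,n}(x,y)$ differ by at most $Ch^2$. This gives (2.1).

In both cases, for the $\varepsilon$ of Proposition 3.1, the left side of (2.2) tends to $1$ and the right side to $0$. □

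By (ii), inequality (2.2) does not follow from A1(i), A3 and the validity of (2.1) at the one sample size under consideration. The original argument uses (2.1) only at that sample size, so it cannot be repaired in that form. A correct proof must combine (2.1) with $h_n\to0$, as ours does.

## 4. A convergence rate without the boundedness assumption

We now drop A2(i), A3 and A4. The tools in this section are classical:

- splitting overlapping summands into classes (Hoeffding 1963, Section 5; Janson 2004);
- Chernoff bounds under negative dependence (Dubhashi and Ranjan 1998);
- the grid argument of the Glivenko–Cantelli theorem;
- viewing the kernel estimator as an average of shifted empirical distribution functions.

The closest earlier work under NA is that of Jabbari and Azarnoosh (2006) and Jabbari (2009), and we claim no priority for the NA rate. Nothing here is needed for Proposition 2.1.

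**Lemma 4.1** (Hoeffding 1963). *For $p\in[0,1]$ and $t\in R$, $\ 1+(e^t-1)p\le\exp(tp+t^2/8)$.*

For independent observations, the mean of $\hat F_k$ would be

$$F^*_n(x,y)=\int F(x-h_nr)F(y-h_ns)\,dU(r,s).$$

**Proposition 4.1.** *Let $X_1,\dots,X_n$ have a common continuous distribution function $F$. Let $U$ be any bivariate distribution function, $h_n>0$, $\varepsilon>0$, and $N\ge1$ an integer.*

*(i) If the $X_i$ are NA, then*

$$P\left(\sup_{x,y\in R}\left|\hat F_k(x,y)-E\hat F_k(x,y)\right|>\varepsilon+\frac2N\right)\le2N^2e^{-m\varepsilon^2}.$$

*(ii) If the $X_i$ are NSD, then*

$$P\left(\sup_{x,y\in R}\left(\hat F_k(x,y)-F_n^*(x,y)\right)>\varepsilon+\frac2N\right)\le N^2e^{-m\varepsilon^2}.$$

**Proof.** Put $p_i(x,y)=EI_i(x,y)$ in case (i), and $p_i(x,y)=F(x)F(y)$ in case (ii). Let $H=m^{-1}\sum_{i=1}^mp_i$ and $D=\tilde F_k-H$. In both cases $H$ is a bivariate distribution function with both marginals equal to $F$. By (3.2) and Fubini's theorem, $\hat F_k-E\hat F_k$ in case (i), and $\hat F_k-F_n^*$ in case (ii), equal

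$$\int D(x-h_nr,y-h_ns)\,dU(r,s).$$

It is therefore enough to bound $\sup|D|$ in case (i) and $\sup D$ in case (ii).

Fix $x,y\in(-\infty,\infty]$. Split $\{1,\dots,m\}$ into classes $J_0$ and $J_1$ by the parity of $\lfloor(i-1)/k\rfloor$. Within a class $J$, the pairs $\{i,i+k\}$ are disjoint. We claim that

$$E\prod_{i\in J}e^{tI_i}\le\prod_{i\in J}\left(1+(e^t-1)p_i\right)\tag{4.1}$$

for all real $t$ in case (i), and for $t>0$ in case (ii).

In case (i), the factors $e^{tI_i}$ are positive functions of disjoint groups of variables, all monotone in the same direction. So (4.1) follows from the definition of NA by induction.

In case (ii), write $e^{tI_i}=1+(e^t-1)I_i$ and expand the product. The coefficients are nonnegative. For $A\subseteq J$, the product $\prod_{i\in A}I_i$ is the indicator of a lower orthant in $2|A|$ distinct variables, so (1.1) bounds its mean by $\prod_{i\in A}p_i$. This proves (4.1).

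Let $S_l=\sum_{i\in J_l}(I_i-p_i)$, so that $mD(x,y)=S_0+S_1$. For the same values of $t$, the Cauchy–Schwarz inequality, (4.1) and Lemma 4.1 give

$$Ee^{tmD(x,y)}\le\left(Ee^{2tS_0}\,Ee^{2tS_1}\right)^{1/2}\le e^{mt^2/4}.$$

Markov's inequality with $t=2\varepsilon$ yields $P(D(x,y)>\varepsilon)\le e^{-m\varepsilon^2}$. In case (i), the choice $t=-2\varepsilon$ gives the same bound for $P(D(x,y)<-\varepsilon)$.

Finally, choose $-\infty=q_0<q_1<\dots<q_N=\infty$ with $F(q_a)=a/N$. Since $H$ has marginals $F$, we have $H(q_a,q_b)-H(q_{a-1},q_{b-1})\le2/N$. For $q_{a-1}\le x\le q_a$ and $q_{b-1}\le y\le q_b$, monotonicity of $\tilde F_k$ and $H$ then gives

$$D(q_{a-1},q_{b-1})-\frac2N\le D(x,y)\le D(q_a,q_b)+\frac2N.$$

The function $D$ vanishes when either argument is $-\infty$. A union bound over the $N^2$ points $(q_a,q_b)$, $1\le a,b\le N$, finishes the proof. □

By (3.3), $F_n^*$ cannot be replaced by $E\hat F_k$ in (ii). Under NA, however, we recover (2.2) for all sufficiently large deviations, with $Ch_n^2$ replaced by the always valid bound $1$.

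**Corollary 4.1.** *Let $\{X_i\}$ be NA with a common continuous distribution function, and let $U$ and $h_n>0$ be arbitrary. If $\varepsilon\ge(8+\sqrt{2\log m})/\sqrt m$, then*

$$P\left(\sup_{x,y\in R}\left|\hat F_k(x,y)-E\hat F_k(x,y)\right|>\varepsilon\right)\le2e^{-m\varepsilon^2/2}.$$

*Consequently, $\sup_{x,y}|\hat F_k-E\hat F_k|=O(\sqrt{\log n/n})$ almost surely.*

**Proof.** Put $\lambda=\varepsilon\sqrt m$ and $N=\lceil\sqrt m\rceil$, so that $2/N\le2/\sqrt m$ and $N^2\le4m$. Proposition 4.1(i), with $(\lambda-2)/\sqrt m$ in place of $\varepsilon$, bounds the probability by $8m\,e^{-(\lambda-2)^2}$. This is at most $2e^{-\lambda^2/2}$, because

$$(\lambda-2)^2-\frac{\lambda^2}2=\frac{(\lambda-4)^2}2-4\ge4+\log m\ge\log(4m).$$

For $\varepsilon=(8+2\sqrt{\log m})/\sqrt m$, the bound is at most $2m^{-2}$. The Borel–Cantelli lemma gives the rate. □

## 5. Conclusion

The inequality of Kheyri et al. (2020) follows, as stated, from one passage to the limit in their assumption A4. The same step shows that no sequence meets all their hypotheses. Letting the constant depend on $n$, or fixing the bandwidth, makes the inequality false for some stationary NSD sequences.

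For a common continuous marginal distribution, NSD still gives a one-sided bound about the mean for independent data. NA gives a two-sided bound, and the almost sure rate $O(\sqrt{\log n/n})$ about the true mean. We have not determined whether the lower restriction on $\varepsilon$ in Corollary 4.1 can be removed.
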